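\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A sharp non-resonance condition for convergence of the alternating split Bregman algorithm with variable penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove weak convergence of the alternating split Bregman algorithm in Hilbert spaces for penalty parameters that may have infinite total variation. The usual hypothesis of bounded variation is replaced by a bound on exponential sums of the fluctuations of the penalty, and the constant in this bound is optimal. No periodicity is assumed, and summable errors are allowed in both subproblems. For slowly oscillating penalties with a given profile, the threshold of convergence is determined by the largest Fourier coefficient of the profile. The proof combines the Fenchel inequalities between all pairs of iterates with a decomposition of the iterates into narrow frequency bands.
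\end{abstract}

\section{Introduction}
The alternating split Bregman algorithm of Goldstein and Osher \cite{GO}, a form of the alternating direction method of multipliers, is a standard tool for total variation problems. Moradifam and Nachman \cite{MN} proved that it converges weakly in Hilbert spaces when the penalty parameter is fixed. They used its equivalence with Douglas-Rachford splitting \cite{Setzer} and a theorem of Svaiter \cite{S}. In practice the penalty is often changed during the computation. In this paper we extend their theorem to a large class of fluctuating penalties, described by a condition with a sharp constant.

Let $L:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $g$ and $f$ be proper, convex, lower semi-continuous functions on $H_1$ and $H_2$, respectively. We study the problem and its dual
\[
(P)\quad \min_{u\in H_1}\{g(u)+f(Lu)\},\qquad\quad
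(D)\quad -\min_{p\in H_2}\{g^*(-L^*p)+f^*(p)\}.
\]
We assume throughout that both have solutions and that they have the same finite optimal value $v(P)$. This is implied by the standing assumptions of \cite{MN}. Let $\{\lambda_k\}$ be a sequence of positive numbers.\\

\textbf{Alternating split Bregman algorithm with variable penalties:}\\

Choose $b^0,d^0\in H_2$. For $k\geq1$:
\begin{enumerate}
\item Let $u^k$ minimize $I_1^k(u)=g(u)+\frac{\lambda_k}{2}\|b^{k-1}+Lu-d^{k-1}\|^2$.
\item Let $d^k$ minimize $I_2^k(d)=f(d)+\frac{\lambda_k}{2}\|b^{k-1}+Lu^k-d\|^2$.
\item Set $b^k=\frac{\lambda_k}{\lambda_{k+1}}(b^{k-1}+Lu^k-d^k)$.
\end{enumerate}
We write $p^k=\lambda_{k+1}b^k$, so that step 3 is the usual multiplier update $p^k=p^{k-1}+\lambda_k(Lu^k-d^k)$. As in \cite{MN}, the algorithm is called well defined if these minimizers exist.

He, Yang and Wang \cite{HYW} proved convergence in finite dimensions when the relative changes of the penalty are summable. Lorenz and Tran-Dinh \cite[Theorem 3.1]{LT} proved weak convergence in Hilbert spaces, for general maximal monotone operators, under a hypothesis equivalent to
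\begin{equation}\label{BV}
\sum_k|\log(\lambda_{k+1}/\lambda_k)|<\infty.
\end{equation}
The recent framework of Atenas, Bauschke, Dao and Tam \cite{ABDT} leads to the same condition; see also \cite{LMN} for variable metrics. To our knowledge, (\ref{BV}) is the weakest published hypothesis on the penalties that covers all problems $(P)$. We shall impose it only on a reference sequence, and ask that the fluctuations around this sequence do not concentrate at any one frequency.

\begin{definition}
Let $\{\mu_k\}$ be a positive sequence with $\sum_k|\log(\mu_{k+1}/\mu_k)|<\infty$, and put
\[
\epsilon_k=\frac{\lambda_k}{\mu_k}-\frac{\mu_k}{\lambda_k}.
\]
The penalties are of type $(\kappa,M)$, relative to $\{\mu_k\}$, if for some $m_0$
\begin{equation}\label{NR}
\Big|\sum_{k=m+1}^{n}\epsilon_ke^{i\omega k}\Big|\leq\kappa\,\omega\,(n-m)+M
\qquad(0\leq\omega\leq\pi,\ \ n>m\geq m_0).
\end{equation}
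\end{definition}

Our main result is the following. A version with no hypothesis on $L$ is given in Theorem \ref{general}.

\begin{theorem}\label{main}
For all $0\leq\kappa<\frac12$ and $M\geq0$ there is $\delta=\delta(\kappa,M)>0$ with the following property. Suppose that $L^*L$ is surjective and that the penalties are of type $(\kappa,M)$. Suppose also that $\lambda_k$ has a positive finite limit or, more generally, that $\limsup|\epsilon_k|<\delta$. Then the algorithm is well defined, and
\[
u^k\rightharpoonup\hat u,\qquad d^k\rightharpoonup L\hat u,\qquad \lambda_{k+1}b^k\rightharpoonup\hat p,
\]
where $\hat u$ solves $(P)$ and $\hat p$ solves $(D)$. Moreover
\begin{equation}\label{concl}
\sum_{k=0}^\infty\|d^k-Lu^{k+1}\|^2<\infty,\qquad g(u^k)+f(d^k)\to v(P).
\end{equation}
The statement is false for every $\kappa>\frac12$, even if $\mu_k=1$ and $\lambda_k\to1$.
\end{theorem}

The choice $\mu_k=\lambda_k$ gives $\epsilon_k=0$. Thus the theorem of \cite{MN} and its extension under (\ref{BV}) correspond to $\kappa=M=0$. Since (\ref{NR}) involves only the sequence actually used, the penalties may be chosen adaptively. Here is a consequence that is easy to check during a computation.

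\begin{corollary}\label{pi}
Suppose that $L^*L$ is surjective, that $\lambda_k$ has a positive finite limit, and that $|\sum_{k=m+1}^n\epsilon_k|\leq c$ for all $n>m\geq m_0$. If $c<\pi/2$, the conclusions of Theorem \ref{main} hold. For every $c>\pi/2$ the iterates may be unbounded.
\end{corollary}

Condition (\ref{NR}) also gives the exact threshold for every shape of slow oscillation. For a real $1$-periodic function $\Phi$ of class $C^1$, put
\[
\hat\Phi(n)=\int_0^1\Phi(x)e^{-2\pi inx}\,dx,\qquad \kappa_\Phi=\max_{n\geq1}|\hat\Phi(n)|.
\]
Let $\{\tau_k\}$ have positive nonincreasing increments $v_k=\tau_k-\tau_{k-1}$, and define $\lambda_k>0$ by
\begin{equation}\label{profile}
\lambda_k-\lambda_k^{-1}=\Phi(\tau_k)-\Phi(\tau_{k-1}).
\end{equation}

\begin{theorem}\label{shape}
Consider problems with $L^*L$ surjective and the penalties (\ref{profile}). There is $v_*>0$, depending only on $\Phi$, such that the following hold.
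\begin{enumerate}
\item If $\kappa_\Phi<\frac12$ and $\lim v_k<v_*$, the conclusions of Theorem \ref{main} hold for all problems and all initial values.
\item If $\kappa_\Phi>\frac12$ and $v_k$ is a constant less than $v_*$, then $(d^k,p^k)$ grows exponentially for some problem with $H_2=\R^2$ and some initial value.
\item If $\kappa_\Phi>\frac12$, one can choose $v_k\to0$, so that $\lambda_k\to1$, together with a problem and an initial value for which $(d^k,p^k)$ is unbounded.
\end{enumerate}
\end{theorem}

For example, $\Phi(x)=A\sin2\pi x$ and $\tau_k=k^{3/4}$ give
\[
\lambda_k=1+\tfrac{3\pi}{4}A\,k^{-1/4}\cos(2\pi k^{3/4})+O(k^{-1/2}),
\]
which violates (\ref{BV}) for all $A\neq0$. The algorithm converges if $|A|<1$, even with summable errors. If $|A|>1$, summable errors can make it diverge (Section 4). Note also that $\kappa_\Phi\leq\int_0^1|\Phi|$, so the partial sums of the $\epsilon_k$ can be arbitrarily large in Theorem \ref{shape}(1). We do not decide the borderline case $\kappa=\frac12$, and we do not claim that (\ref{NR}) is necessary for each individual sequence.

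The divergence is an instance of classical parametric resonance. For two lines in the plane the iteration is a damped rotation (see \cite{BBNPW}, where Hilbert sums of such planes are also used), and an oscillating penalty can overcome the damping. The main work is to show that no convex problem resonates more strongly. We start from the energy of \cite{S,LT}, which need not decrease here, and use inequalities between all pairs of iterates. Such inequalities are familiar from performance estimation \cite{DT} and from the multiplier method of Zames and Falb \cite{ZF}.

The results apply to the weighted least gradient problems of conductivity imaging \cite{MN,MNT} whenever a minimizer exists in $H^1(\Omega)$. There $H_1=H^1_0(\Omega)$, $L=\nabla$, $g=0$ and $f(d)=\int_\Omega|J||d+\nabla u_0|$, where $u_0$ carries the boundary data. Step 1 is then a Poisson problem whose operator does not depend on $\lambda_k$.

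\section{Convergence of the algorithm with variable penalties}

In this section the penalties are of type $(\kappa,M)$ with $\kappa<\frac12$. By our standing assumption there are $u_*,p_*$ with $p_*\in\partial f(Lu_*)$ and $-L^*p_*\in\partial g(u_*)$. Put $\tilde g=(g^*\circ L^*)^*$. Then $\tilde g^*=g^*\circ L^*$ and $\tilde g\circ L\leq g$, so the Fenchel inequality gives
\begin{equation}\label{lift}
-L^*q\in\partial g(u)\quad\Longrightarrow\quad \tilde g(Lu)=g(u)\ \hbox{ and }\ -q\in\partial\tilde g(Lu).
\end{equation}
Hence the set
\[
Z=\{(d,p):\ p\in\partial f(d),\ -p\in\partial\tilde g(d)\}
\]
contains $(Lu_*,p_*)$. If $(d,p)\in Z$, then $d$ minimizes $f+\tilde g$. It follows that $f(d)+\tilde g(d)=v(P)=-f^*(p)-\tilde g^*(-p)$, and that $p$ solves $(D)$.

We write $\Delta d_k=d_k-d_{k-1}$, and similarly for other sequences. The next definition covers both exact and approximate iterates.

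\begin{definition}
A sequence $(d_k,p_k,w_k,q_k)_{k\geq1}$ in $H_2^4$ is an orbit if $p_k\in\partial f(d_k)$, $-q_k\in\partial\tilde g(w_k)$, and $\sum_{k\geq2}\nu_k<\infty$, where
\[
\nu_k=\Big|\log\frac{\mu_k}{\mu_{k-1}}\Big|
+\sqrt{\mu_k}\,\Big\|\Delta d_k-\frac{q_k-p_k}{\lambda_k}\Big\|
+\frac{\|\Delta p_k-\lambda_k(w_k-d_k)\|}{\sqrt{\mu_k}}.
\]
\end{definition}

Fix an orbit and a point $(\bar d,\bar p)\in Z$. Put $t_k=\lambda_k/\mu_k$ and
\begin{align*}
X_k&=\sqrt{\mu_k}\,(d_k-\bar d),& Y_k&=\frac{p_k-\bar p}{\sqrt{\mu_k}},& V_k&=\tfrac12(\|X_k\|^2+\|Y_k\|^2),\\
r_k&=\sqrt{\mu_k}\,(w_k-d_k),& s_k&=\frac{q_k-p_k}{\sqrt{\mu_k}},& R_k&=\|r_k\|^2+\|s_k\|^2.
\end{align*}
We also need the primal and dual Lagrangian values
\begin{align*}
\ell_k&=f(d_k)+\tilde g(w_k)+\ip{p_k}{w_k-d_k}-v(P),& a_k&=\ell_k-\ip{Y_k}{r_k},\\
\ell_k^*&=f^*(p_k)+\tilde g^*(-q_k)+\ip{d_k}{q_k-p_k}+v(P),& a_k^*&=\ell_k^*-\ip{X_k}{s_k}.
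\end{align*}
Let $n>m\geq\max(m_0,1)$ and set
\[
\eta=\sup_{k>m}|\epsilon_k|+\sum_{k>m}\nu_k,\qquad
\cE=\cE_n=1+\max_{m\leq k\leq n}V_k+\sum_{k=m}^nR_k,
\]
and $\rho_k=R_k+R_{k-1}+\nu_k\cE$. We assume $\eta\leq1$. Then $\frac12\leq t_k\leq2$ and $|t_k^{\pm1}-1|\leq\eta$ for $k>m$. Our aim is to bound $\cE_n$ independently of $n$. In this section $C$ and the constants in $O(\cdot)$ depend only on $M$.

\begin{lemma}\label{discrete}
For $m\leq j,k\leq n$ we have $a_k,a_k^*\geq0$, $|\ell_k|\leq C\sqrt{\cE R_k}$, and
\begin{multline}\label{pair}
\ell_k-\ell_j+\ip{s_j}{X_k-X_j}+\ip{r_k}{Y_j-Y_k}\\
\geq-C(R_j+R_k)-C|\log(\mu_j/\mu_k)|\sqrt{\cE}\,(\sqrt{R_j}+\sqrt{R_k}).
\end{multline}
For $m<k\leq n$ we have $|\Delta\ell_k|+\|\Delta X_k\|^2+\|\Delta Y_k\|^2\leq C\rho_k$ and
\begin{equation}\label{energy}
\Delta V_k+\tfrac12(a_k+a_k^*)+\tfrac12R_k\leq\epsilon_k\ell_k+C(\eta R_k+\nu_k\cE).
\end{equation}
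Finally, $\sum_{k=m+1}^n(\rho_k+a_k+a_k^*)\leq C\cE$.
\end{lemma}
{\bf Proof.} The subgradient inequalities at $(\bar d,\bar p)$ give $a_k,a_k^*\geq0$. The Fenchel equalities at $(d_k,p_k)$ and $(w_k,-q_k)$ give
\begin{equation}\label{sum}
\ell_k+\ell_k^*=-\ip{r_k}{s_k}.
\end{equation}
Hence $\ip{Y_k}{r_k}\leq\ell_k\leq-\ip{X_k+r_k}{s_k}$, which bounds $|\ell_k|$. Next,
\begin{align*}
0&\leq[f(d_k)+f^*(p_j)-\ip{p_j}{d_k}]+[\tilde g(w_k)+\tilde g^*(-q_j)+\ip{q_j}{w_k}]\\
&=\ell_k+\ell_j^*+\ip{s_j}{cX_k-X_j}+\ip{r_k}{cY_j-Y_k}+c\ip{s_j}{r_k},
\end{align*}
where $c=\sqrt{\mu_j/\mu_k}$. With (\ref{sum}) this proves (\ref{pair}).

By the definition of $\nu_k$,
\begin{equation}\label{incr}
\Delta X_k=t_k^{-1}s_k+O(\nu_k\sqrt\cE),\qquad \Delta Y_k=t_kr_k+O(\nu_k\sqrt\cE).
\end{equation}
This bounds $\Delta X_k$ and $\Delta Y_k$. Applying (\ref{pair}) to consecutive indices, in both orders, then bounds $|\Delta\ell_k|$. From (\ref{incr}) we also get
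\[
\Delta V_k=t_k(\ell_k-a_k)+t_k^{-1}(\ell_k^*-a_k^*)-\tfrac12\big(t_k^2\|r_k\|^2+t_k^{-2}\|s_k\|^2\big)+O(\nu_k\cE).
\]
Monotonicity of $\partial f$ gives $0\leq\ip{\Delta d_k}{\Delta p_k}=\ip{r_k}{s_k}+O(\nu_k\cE)$. Thus $\ell_k^*\leq-\ell_k+C\nu_k\cE$, and (\ref{energy}) follows.

Let $E_k=\sum_{j=m+1}^k\epsilon_j$. Taking $\omega=0$ in (\ref{NR}) gives $|E_k|\leq M$. Since $\sum_{k=m+1}^n\rho_k\leq3\cE$,
\begin{equation}\label{abel}
\sum_{k=m+1}^n\epsilon_k\ell_k=E_n\ell_n-\sum_{k=m+1}^nE_{k-1}\Delta\ell_k=O(\cE).
\end{equation}
Summing (\ref{energy}) now proves the last assertion. \hfill$\Box$\\

We need (\ref{abel}) with the sharp constant, and for this we pass to continuous time. Put
\[
\sigma_k=\tfrac12(t_k+t_k^{-1})\in[1,1+\eta],\qquad x_m=0,\qquad x_k=x_{k-1}+\sigma_k,\qquad T=x_n.
\]
We call $(x_{k-1},x_k)$ the $k$th cell. Let $X,Y,E,\ell$ be the piecewise linear functions on $[0,T]$ with values $X_k,Y_k,E_k,\ell_k$ at $x_k$, and let $\rho=\rho_k$ on the $k$th cell. Extend $X,Y,E$ continuously to $\R$ by constants, and extend $\ell$ and $\rho$ by zero. Then $|E|\leq M$ and $|E'|\leq\eta$. By Lemma \ref{discrete},
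\begin{equation}\label{cont}
\|X'\|^2+\|Y'\|^2\leq C\rho,\qquad|\ell|\leq C\sqrt{\cE\rho},\qquad\int\rho+\int|d\ell|\leq C\cE,
\end{equation}
where the measure $d\ell$ includes the jumps at $0$ and $T$. Define
\[
B(x,y)=\ip{Y(x)}{Y(y)}-\ip{X(x)}{X(y)},\qquad\beta(x)=B(x,x),\qquad\zeta=\tfrac12\beta'-2\ell.
\]

For the rotation $X=\cos\theta x$, $Y=\sin\theta x$, the function $B$ depends only on $x+y$. The next lemma shows that every orbit has this property approximately. For $h>0$ let $W_h(u)=(1+u^2/h^2)^{-2}$. We call a complex function $\psi\in C^1(\R^2)$ an \emph{$h$-kernel} if $|\psi|+h|\nabla\psi|\leq W_h(x-y)$.

\begin{lemma}\label{rigid}
We have $\|\zeta\|_{L^1}\leq C\cE$. For every $h>0$ and every $h$-kernel $\psi$,
\[
\Big|\iint\psi\,(\partial_x-\partial_y)B\,dx\,dy\Big|\leq C(h+h^{3/2})\cE.
\]
\end{lemma}
{\bf Proof.} On the $k$th cell, (\ref{incr}) and (\ref{sum}) give
\[
\tfrac12\beta'=\sigma_k^{-1}\big(t_k\ip{Y_k}{r_k}-t_k^{-1}\ip{X_k}{s_k}\big)+O(\rho_k)=2\ell+O(\rho_k+a_k+a_k^*).
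\]
Since $\zeta=0$ outside $[0,T]$, the first claim follows. Now set
\begin{gather*}
G_1=\ell(y)-\ell(x),\qquad G_2=\ip{X'(x)}{X(y)-X(x)},\\
G_3=\ip{Y'(y)}{Y(x)-Y(y)},\qquad G=G_1+G_2+G_3.
\end{gather*}
Direct computation gives
\begin{align}
G(x,y)-G(y,x)&=\zeta(x)-\zeta(y)-(\partial_x-\partial_y)B,\label{odd}\\
G(x,y)+G(y,x)&=-\tfrac12(\partial_x+\partial_y)\big(\|X(x)-X(y)\|^2+\|Y(x)-Y(y)\|^2\big).\label{even}
\end{align}
By (\ref{odd}) and the first claim, it suffices to bound $\iint\psi G$ for all $h$-kernels. The functions $X$ and $Y$ are constant near $\pm\infty$, so (\ref{even}) has integral zero along each line $y=x+u$. As $W_h$ is even,
\begin{equation}\label{zero}
\iint W_h(x-y)\,G\,dx\,dy=0.
\end{equation}

We compare $G$ with a function that is almost nonnegative. Let $F=E/2$, so that $1\pm F'=t_k^{\pm1}/\sigma_k$ on the $k$th cell, and put
\[
\tilde G=(1-F'(x))(1+F'(y))G_1+(1+F'(y))G_2+(1-F'(x))G_3.
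\]
Let $\mathfrak m$ be the sum of unit masses at $0$ and $T$ and of masses $\nu_k$ at $x_{k-1}$, $m<k\leq n$. Its total mass is at most $3$. With $[x,y]$ denoting the segment between $x$ and $y$, we claim that almost everywhere
\begin{equation}\label{lower}
\tilde G\geq-C(\rho(x)+\rho(y))-C\,\mathfrak m([x,y])\sqrt\cE\,\big(\sqrt{\rho(x)}+\sqrt{\rho(y)}\big).
\end{equation}
If $x$ is in the $j$th cell and $y$ is in the $k$th, multiply (\ref{pair}) by $t_k/(t_j\sigma_j\sigma_k)$. By (\ref{incr}) and Lemma \ref{discrete}, the left side becomes $\tilde G+O(\rho_j+\rho_k)$. Also $|\log(\mu_j/\mu_k)|\leq\mathfrak m([x,y])$, so (\ref{lower}) holds. If exactly one of $x,y$ is outside $[0,T]$, then $\mathfrak m([x,y])\geq1$, and (\ref{lower}) follows from (\ref{cont}). If both are outside, then $\tilde G=0$.

For fixed $u$, a given point lies in $[x,x+u]$ only for $x$ in an interval of length $|u|$. The integral of $\sqrt\rho$ over any interval of that length is at most $C\sqrt{|u|\cE}$. Hence the negative part of $\tilde G$ satisfies $\int\tilde G^-(x,x+u)\,dx\leq C(1+|u|^{1/2})\cE$, and so
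\begin{equation}\label{neg}
\iint W_h(x-y)\,\tilde G^-\leq C(h+h^{3/2})\cE.
\end{equation}

Next we estimate the integral of an $h$-kernel $\psi$ against
\[
\tilde G-G=F'(y)\big[(1-F'(x))G_1+G_2\big]-F'(x)\big[G_1+G_3\big].
\]
Integrate by parts, in $y$ for the first term and in $x$ for the second, and use $|F|\leq M$. By (\ref{cont}), $\int|G_j(x,x+u)|\,dx\leq C|u|\cE$ for $j=1,2,3$. The terms in which $\psi$ is differentiated are therefore at most $Ch^{-1}\cE\int|u|W_h(u)\,du\leq Ch\cE$. The derivatives of the two brackets are
\[
(1-F'(x))\,d\ell(y)+\ip{X'(x)}{X'(y)}\,dy,\qquad -d\ell(x)+\ip{Y'(x)}{Y'(y)}\,dx.
\]
By (\ref{cont}) they contribute at most $C\cE\int W_h\leq Ch\cE$. Thus
\begin{equation}\label{diff}
\Big|\iint\psi\,(\tilde G-G)\Big|\leq Ch\cE.
\end{equation}

The function $W_h(x-y)$ is a fixed multiple of an $h$-kernel, and $|\tilde G|=\tilde G+2\tilde G^-$. So (\ref{zero}), (\ref{neg}) and (\ref{diff}) give $\iint W_h(x-y)|\tilde G|\leq C(h+h^{3/2})\cE$. A second use of (\ref{diff}) gives the required bound on $\iint\psi G$. \hfill$\Box$\\

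The nonzero frequencies in (\ref{NR}) enter only through the following lemma. Our Fourier transform is $\hat A(\xi)=\int A(x)e^{-i\xi x}dx$.

\begin{lemma}\label{band}
Let $K\geq1$ and $0<\omega\leq1$. If $A$ is a Schwartz function and $\hat A$ is supported in $[\omega,(1+K^{-2})\omega]$, then
\[
\Big|\int EA\Big|\leq\big(\kappa+C(K^{-1}+\omega+K\eta)\big)\|A\|_{L^1}.
\]
\end{lemma}
{\bf Proof.} We first estimate $\int_JE(x)e^{i\omega x}dx$ for an interval $J$ of length $K/\omega$. The parts of $J$ outside $[0,T]$, where $E$ is constant, and the incomplete cells contribute $O(1/\omega)$. The complete cells have indices in a range $I$ with at most $|J|$ elements. The $k$th of them has length $1+O(\eta)$, and on it
\[
E=E_k+O(\eta),\qquad\omega x=\vartheta+\omega k+O(\omega+K\eta),
\]
where $\vartheta$ does not depend on $k\in I$. Summation by parts and (\ref{NR}) give
\[
|1-e^{i\omega}|\,\Big|\sum_{k\in I}E_ke^{i\omega k}\Big|\leq\kappa\omega|J|+3M.
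\]
Altogether,
\begin{equation}\label{window}
\frac1{|J|}\Big|\int_JE(x)e^{i\omega x}dx\Big|\leq\kappa+C(K^{-1}+\omega+K\eta).
\end{equation}
Write $A(x)=e^{i\omega x}S(x)$. Bernstein's inequality gives $\|S'\|_{L^1}\leq\omega K^{-2}\|S\|_{L^1}$. Hence, for $0\leq c\leq K/\omega$,
\[
\int EA=\int E(x+c)e^{i\omega(x+c)}S(x)\,dx+O(K^{-1}\|S\|_{L^1}).
\]
Average over $c$ and use (\ref{window}). \hfill$\Box$

\begin{lemma}\label{key}
For each $\alpha>0$ there is $\eta_0=\eta_0(\alpha,M)\in(0,1]$ such that, if $\eta\leq\eta_0$,
\[
\Big|\sum_{k=m+1}^n\epsilon_k\ell_k\Big|\leq\kappa\sum_{k=m+1}^nR_k+\alpha\cE.
\]
\end{lemma}
{\bf Proof.} We use a Calder\'on reproducing formula with narrow bands. Let $K\geq1$ and $h_0\geq2$. Choose a Schwartz function $\chi$ such that $\hat\chi$ is real and supported in $[1,1+K^{-2}]$, with $\int_0^\infty\hat\chi(\xi)^2\,d\xi/\xi=1$. Put $\chi_h(x)=h^{-1}\chi(x/h)$, and let $\chi_h'$ be the derivative of $\chi_h$. Constants $C_K$ may depend on $K$ and $M$. For $h\geq h_0$ and $0\leq\tau\leq1$ define
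\[
A_{h,\tau}(z)=2\iint\chi_h'(z-a-u)\,\chi_h'(z-a+u)\,B(a+\tau u,a-\tau u)\,da\,du.
\]
We estimate $A_{h,1}$ by the residuals, relate $A_{h,0}$ to $\ell$, and compare the two by Lemma \ref{rigid}.

\emph{Step 1: $\tau=1$.} The functions $X,Y$ take values in a finite-dimensional space. Extending its inner product bilinearly to the complexification, we have
\[
A_{h,1}=\ip{Y'*\chi_h}{Y'*\chi_h}-\ip{X'*\chi_h}{X'*\chi_h}.
\]
Lemma \ref{band} applies to this function with $\omega=2/h$. Since $X'$ is real, Plancherel's theorem gives $\int_0^\infty\|X'*\chi_h\|_{L^2}^2\,dh/h=\frac12\|X'\|_{L^2}^2$, and likewise for $Y'$. By (\ref{incr}),
\[
\|X'\|_{L^2}^2+\|Y'\|_{L^2}^2\leq\sum_{k=m+1}^nR_k+C\eta\cE.
\]
Therefore
\begin{equation}\label{one}
\int_{h_0}^\infty2\Big|\int EA_{h,1}\Big|\frac{dh}h\leq\kappa\sum_{k=m+1}^nR_k+C(K^{-1}+h_0^{-1}+K\eta)\cE.
\end{equation}

\emph{Step 2: $\tau=0$.} The function $A_{h,0}$ is the convolution of $\beta$ with $2(\chi_h'*\chi_h')(2\,\cdot)$, whose Fourier transform is $-\frac14\xi^2\hat\chi(h\xi/2)^2$. Define a real even Schwartz function $\Theta$ of integral one by
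\[
\hat\Theta(\xi)=\int_{|\xi|/2}^\infty\hat\chi(s)^2\,\frac{ds}s,
\]
and put $\Theta_h(x)=h^{-1}\Theta(x/h)$. Comparing Fourier transforms gives
\[
\int_{h_0}^{h_1}2\,\mathrm{Re}\,A_{h,0}\,\frac{dh}h=\tfrac14\beta'*(\Theta_{h_0}'-\Theta_{h_1}').
\]
Here $\frac14\beta'=\ell+\frac12\zeta\in L^1$ and $\|\Theta_h'\|_{L^1}\leq C_K/h$. Letting $h_1\to\infty$ and using $\|\zeta\|_{L^1}\leq C\cE$, we obtain
\begin{equation}\label{two}
\Big|\int(E*\Theta_{h_0})\,d\ell\Big|=\Big|\int E\,(\ell*\Theta_{h_0}')\Big|
\leq\int_{h_0}^\infty2\Big|\int EA_{h,0}\Big|\frac{dh}h+\frac{C_K}{h_0}\cE.
\end{equation}

\emph{Step 3: comparison.} The function
\[
\Gamma(a,u)=\int E(z)\,\chi_h'(z-a-u)\,\chi_h'(z-a+u)\,dz
\]
satisfies $|\Gamma|+h|\nabla\Gamma|\leq C_Kh^{-3}(1+|u|/h)^{-5}$. The $\tau$-derivative of $B(a+\tau u,a-\tau u)$ is $u\,(\partial_x-\partial_y)B$. It vanishes unless $-|u|\leq a\leq T+|u|$, so Fubini's theorem applies. Substituting $x=a+\tau u$, $y=a-\tau u$ gives
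\[
\int E\,(A_{h,1}-A_{h,0})=\int_0^1\iint\psi_\tau\,(\partial_x-\partial_y)B\,dx\,dy\,d\tau,
\]
where $\psi_\tau(x,y)=\tau^{-1}u\,\Gamma(a,u)$. The bound on $\Gamma$ gives
\[
|\psi_\tau|+\tau h|\nabla\psi_\tau|\leq C_K\tau^{-1}h^{-2}\,W_{\tau h}(x-y).
\]
By Lemma \ref{rigid} at scale $\tau h$,
\begin{equation}\label{three}
\Big|\int E\,(A_{h,1}-A_{h,0})\Big|\leq C_K\cE\int_0^1\frac{\tau h+(\tau h)^{3/2}}{\tau h^2}\,d\tau\leq C_Kh^{-1/2}\cE.
\end{equation}

\emph{Step 4: conclusion.} Since $|E'|\leq\eta$, we have $\|E-E*\Theta_{h_0}\|_\infty\leq C_Kh_0\eta$. Also
\[
\sum_{k=m+1}^n\epsilon_k\ell_k=\int E'\ell+O(\eta\cE)=-\int E\,d\ell+O(\eta\cE).
\]
Combining these facts with (\ref{cont}) and (\ref{one})--(\ref{three}) yields
\[
\Big|\sum_{k=m+1}^n\epsilon_k\ell_k\Big|\leq\kappa\sum_{k=m+1}^nR_k+\big(CK^{-1}+C_Kh_0^{-1/2}+C_Kh_0\eta\big)\cE.
\]
Choose first $K$ large, then $h_0$ large, and then $\eta_0$ small. \hfill$\Box$

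\begin{proposition}\label{orbit}
There is $\delta=\delta(\kappa,M)>0$ such that, if $\limsup|\epsilon_k|<\delta$, then for every orbit $(d_k,p_k)$ converges weakly to a point of $Z$, $\sum_kR_k<\infty$, and $f(d_k)+\tilde g(w_k)\to v(P)$.
\end{proposition}
{\bf Proof.} Let $c=\frac12-\kappa$ and $\alpha=c/8$. Choose $\delta\leq\eta_0(\alpha,M)$ with $2C\delta\leq c/8$, where $C$ is the constant in (\ref{energy}). Fix $m$ so large that $\eta<\delta$. Summing (\ref{energy}) and using Lemma \ref{key}, we get for every $n>m$
\[
V_n+c\sum_{k=m+1}^nR_k\leq V_m+\frac c4\,\cE_n.
\]
Since $\cE_n$ is nondecreasing in $n$, this implies $\cE_n\leq1+R_m+2V_m/c+\frac12\cE_n$. Hence $\cE_\infty=\sup_n\cE_n$ is finite. In particular $(d_k,p_k)$ is bounded and $\sum R_k<\infty$. Note that $\mu_k$ has a limit $\mu\in(0,\infty)$, so $w_k-d_k$ and $q_k-p_k$ tend strongly to zero.

By Lemma \ref{discrete}, $\ell_k\to0$ and $\sum|\Delta\ell_k|<\infty$. The first fact gives $f(d_k)+\tilde g(w_k)\to v(P)$. Together, by (\ref{abel}), they show that $\sum\epsilon_k\ell_k$ converges. Thus the right side of (\ref{energy}), with $\cE_\infty$ in place of $\cE$, is the general term of a convergent series. Subtracting its partial sums from $V_k$ leaves a nonincreasing sequence that is bounded below. So $V_k$ converges, and hence $\mu\|d_k-\bar d\|^2+\mu^{-1}\|p_k-\bar p\|^2$ converges for every $(\bar d,\bar p)\in Z$.

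Let $(d,p)$ be a weak cluster point of $(d_k,p_k)$. We have
\[
f(d_k)+f^*(p_k)+\tilde g(w_k)+\tilde g^*(-q_k)=\ip{p_k}{d_k}-\ip{q_k}{w_k}\to0.
\]
By weak lower semi-continuity,
\[
[f(d)+f^*(p)-\ip pd]+[\tilde g(d)+\tilde g^*(-p)+\ip pd]\leq0.
\]
Both brackets are nonnegative, so both vanish and $(d,p)\in Z$. Opial's lemma \cite{O} now gives weak convergence to a point of $Z$. \hfill$\Box$\\

We can now prove the general form of the main result.

\begin{theorem}\label{general}
Let the penalties be of type $(\kappa,M)$ with $\kappa<\frac12$ and $\limsup|\epsilon_k|<\delta(\kappa,M)$. Suppose that the algorithm is well defined. Then $d^k$ and $Lu^k$ converge weakly to some $\hat d$, $p^k$ converges weakly to a solution $\hat p$ of $(D)$, and (\ref{concl}) holds. Every weak cluster point of $\{u^k\}$ solves $(P)$ and lies in $L^{-1}(\hat d)$. If $\partial(g^*\circ L^*)=L\circ\partial g^*\circ L^*$, then $L^{-1}(\hat d)$ contains a solution of $(P)$.
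\end{theorem}
{\bf Proof.} Put $d_k=d^k$, $p_k=p^k$, $w_k=Lu^k$ and $q_k=p^{k-1}+\lambda_k(Lu^k-d^{k-1})$. The optimality conditions in steps 1 and 2 read $-L^*q_k\in\partial g(u^k)$ and $p_k\in\partial f(d_k)$. Moreover $q_k-p_k=\lambda_k\Delta d_k$ and $\Delta p_k=\lambda_k(w_k-d_k)$. By (\ref{lift}) this is an orbit, and $\tilde g(w_k)=g(u^k)$. Since $Lu^k-d^{k-1}=(r_k+s_k/t_k)/\sqrt{\mu_k}$, Proposition \ref{orbit} gives the weak limits and (\ref{concl}).

If $\hat u$ is a weak cluster point of $\{u^k\}$, then $L\hat u=\hat d$, and $g(\hat u)+f(L\hat u)\leq v(P)$ by (\ref{concl}) and lower semi-continuity. Finally, $(\hat d,\hat p)\in Z$ gives $\hat d\in\partial(g^*\circ L^*)(-\hat p)$. Under the chain rule, $\hat d=L\hat u$ for some $\hat u$ with $-L^*\hat p\in\partial g(\hat u)$. As $\hat p\in\partial f(L\hat u)$, this $\hat u$ solves $(P)$. \hfill$\Box$\\

{\bf Proof of convergence in Theorem \ref{main}:} If $\lambda_k$ has a positive finite limit, then $\epsilon_k$ converges. Its partial sums are bounded, so $\epsilon_k\to0$. A surjective self-adjoint operator is invertible, so $I_1^k$ is strongly convex, as is $I_2^k$. Hence the algorithm is well defined. Apply Theorem \ref{general} and note that $u^k=(L^*L)^{-1}L^*(Lu^k)$. \hfill$\Box$

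\section{Resonance and optimality of the constants}

In this section we prove Theorem \ref{shape}, Corollary \ref{pi} and the last assertion of Theorem \ref{main}. For the penalties (\ref{profile}) we take $\mu_k=1$.

We use the Kusmin-Landau inequality (see \cite{Mo}): if the increments of a finite real sequence $\{\varphi_k\}$ are monotone and lie in $[\vartheta,2\pi-\vartheta]$, where $0<\vartheta\leq\pi$, then $|\sum e^{i\varphi_k}|\leq\cot(\vartheta/4)\leq4/\vartheta$.

\begin{lemma}\label{type}
For each $\kappa>\kappa_\Phi$ there are $M$ and $v_0>0$, depending only on $\Phi$ and $\kappa$, such that the penalties (\ref{profile}) are of type $(\kappa,M)$ whenever $\lim v_k<v_0$.
\end{lemma}
{\bf Proof.} We may assume that $\Phi$ has mean zero. Choose a Fej\'er mean $Q(x)=\sum_{|n|\leq N}c_ne^{2\pi inx}$ of $\Phi$, with $N\geq1$, such that $\|\Phi-Q\|_\infty\leq\kappa-\kappa_\Phi$. Then $|c_n|\leq\kappa_\Phi$ for all $n$. Put $v_0=1/(4N)$.

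Let $0<\omega\leq\pi$, and let $I$ be a finite interval of integers on which $v_k\leq v_0$. Since $\omega/v_k$ is monotone, the sets
\[
I_n=\{k\in I:\ |\omega/v_k+2\pi n|<\pi\},\qquad|n|\leq N,
\]
are disjoint intervals. The set $I\setminus I_n$ splits into at most two intervals on which $\omega+2\pi nv_k$ is monotone and of constant sign. There we have $|\omega+2\pi nv_k|\geq\pi v_k$, and therefore
\[
\frac{\omega}{2N+1}\leq|\omega+2\pi nv_k|\leq\frac{3\pi}2.
\]
Use the trivial bound on $I_n$ and the Kusmin-Landau inequality on $I\setminus I_n$. This gives
\[
\Big|\sum_{k\in I}Q(\tau_k)e^{i\omega k}\Big|\leq\kappa_\Phi|I|+\frac{8\kappa_\Phi(2N+1)^2}\omega.
\]
By summation by parts,
\begin{align*}
\Big|\sum_{k\in I}\epsilon_ke^{i\omega k}\Big|
&\leq\omega\Big|\sum_{k\in I}\Phi(\tau_k)e^{i\omega k}\Big|+2\|\Phi\|_\infty\\
&\leq\kappa\omega|I|+8\kappa_\Phi(2N+1)^2+2\|\Phi\|_\infty.
\end{align*}
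The case $\omega=0$ follows by continuity. \hfill$\Box$\\

For $0<\theta<\pi/2$ let $(P_\theta)$ be the problem with $H_1=\R$, $H_2=\R^2$, $g=0$, $Lu=u(\cos\theta,\sin\theta)$, and $f$ the indicator function of $\R\times\{0\}$. Then $L^*L=Id$, and zero solves both the primal and the dual problem, with value zero. The same is true for a countable Hilbert sum of such problems, on which the algorithm acts componentwise.

If $d^{k-1}=(\xi,0)$ and $p^{k-1}=(0,\xi')$, then
\[
u^k=\xi\cos\theta-\lambda_k^{-1}\xi'\sin\theta,\quad d^k=(u^k\cos\theta,0),\quad p^k=(0,\xi'+\lambda_ku^k\sin\theta).
\]
Encoding such a pair by $z_{k-1}=\xi+i\xi'$, we obtain
\begin{equation}\label{plane}
z_k=\cos\theta\,\Big[(\cos\theta+i\sigma_k\sin\theta)\,z_{k-1}+\frac i2\,\epsilon_k\sin\theta\;\overline{z_{k-1}}\Big],
\end{equation}
where $\sigma_k=(1+\epsilon_k^2/4)^{1/2}$. This real-linear map has determinant $\cos^2\theta\neq0$.

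\begin{lemma}\label{growth}
Suppose that $\gamma=|\hat\Phi(n)|-\frac12>0$ for some $n\geq1$. There are $c\in(0,\frac1{4n})$ and a cone $\mathcal C\subset\mathbb C$ with nonempty interior, depending only on $\Phi$ and $n$, with the following property. Let $0<v\leq c$ and $\theta=\pi nv$, and suppose that
\[
|v_k-v|\leq cv,\qquad|\tau_k-\tau_m-(k-m)v|\leq c\qquad(m<k\leq m+l).
\]
If $e^{-i\pi n\tau_m}z_m\in\mathcal C$, then $|z_{m+l}|\geq\frac12e^{\gamma v^2l}|z_m|$.
\end{lemma}
{\bf Proof.} Below, $o(\cdot)$ refers to $c\to0$ and is uniform in the other parameters. Put $\tilde\tau_k=\tau_m+(k-m)v$ and $y_k=e^{-i\pi n\tilde\tau_k}z_k$. We have $\epsilon_k=v\Phi'(\tilde\tau_k)+o(v)$ and $\sigma_k=1+O(v^2)$. So (\ref{plane}) becomes
\[
y_k=\Big(1-\frac{\theta^2}2\Big)y_{k-1}+\frac i2\,\theta v\,\Phi'(\tilde\tau_k)e^{-2\pi in\tilde\tau_k}\,\overline{y_{k-1}}+o(v^2)|y_{k-1}|.
\]
Each step is $Id+O(v^2)$. Over a block of $\lfloor1/v\rfloor$ steps, the Riemann sum $\sum v\Phi'(\tilde\tau_k)e^{-2\pi in\tilde\tau_k}$ equals $2\pi in\hat\Phi(n)+o(1)$. The block therefore acts as
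\[
Id+\pi^2n^2v\,(\mathcal A+o(1)),\qquad\mathcal Ay=-\tfrac12y-\hat\Phi(n)\,\bar y.
\]
The real-linear map $\mathcal A$ is symmetric, with eigenvalues $\gamma$ and $-1-\gamma$. Let $y^+,y^-$ be the corresponding orthonormal coordinates, and let $\mathcal C=\{|y^-|\leq|y^+|\}$. For $y\in\mathcal C$ and $c$ small, a block multiplies $|y^+|$ by at least $e^{\gamma v}$. The new $|y^-|$ is at most $1+o(v)$ times the old $|y^+|$. Hence $\mathcal C$ is preserved. There are at least $lv-1$ complete blocks, and the remaining steps change the modulus by a factor $1+O(v)$. Since $|y^+|\geq|y|/\sqrt2$ on $\mathcal C$, the estimate follows. \hfill$\Box$\\

{\bf Proof of Theorem \ref{shape}:} For (1), choose $\kappa\in(\kappa_\Phi,\frac12)$ and take $M,v_0$ from Lemma \ref{type}. Choose $v_*\leq v_0$ with $v_*\|\Phi'\|_\infty<\delta(\kappa,M)$. Then Theorem \ref{main} applies.

Part (2) follows from Lemma \ref{growth} with $m=0$ and $v_*=c$.

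For (3), take $n$ and $c$ from Lemma \ref{growth}, and consider the Hilbert sum of the problems $(P_{\theta_j})$ with $\theta_j=\pi nc/j$. Starting from $m_1=0$, we define $m_1<m_2<\cdots$ inductively and put $v_k=c/j$ for $m_j<k\leq m_{j+1}$. In the $j$th component the map $z_0\mapsto z_{m_j}$ is invertible. By Lemma \ref{growth} we can therefore choose $m_{j+1}$ so large that $z_0\mapsto z_{m_{j+1}}$ has norm at least $j$ in that component. The bounded real-linear maps $z_0\mapsto z_k$ on $\ell^2(\mathbb C)$ then have unbounded norms. The uniform boundedness principle gives an initial value with unbounded iterates. \hfill$\Box$\\

{\bf Proof of optimality in Theorem \ref{main}:} Given $\kappa>\frac12$, choose $\Phi$ with $\frac12<\kappa_\Phi<\kappa$. By Lemma \ref{type}, the penalties in Theorem \ref{shape}(3) are of type $(\kappa,M)$ for some $M$. They tend to $1$, and the iterates are unbounded. \hfill$\Box$\\

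{\bf Proof of Corollary \ref{pi}:} The partial sums of the $\epsilon_k$ eventually lie in an interval of length $c$. After subtracting a constant, they are bounded by $c/2$. The variation of the cosine over an interval of length $s$ is at most $2s/\pi+2$. Summation by parts therefore gives, for every real $\vartheta$,
\[
\Big|\sum_{k=m+1}^n\epsilon_k\cos(\omega k+\vartheta)\Big|\leq\frac c2\Big(\frac2\pi\,\omega(n-m)+4\Big).
\]
Thus the penalties are of type $(c/\pi,2c)$, and Theorem \ref{main} applies if $c<\pi/2$.

The function $\frac c2\,\mathrm{sign}(\cos2\pi x)$ has first Fourier coefficient $c/\pi$. If $c>\pi/2$, a mollification $\Phi$ of it satisfies $|\Phi|\leq c/2$ and $\kappa_\Phi>\frac12$. Theorem \ref{shape}(3) gives the required example. \hfill$\Box$

\section{Approximate algorithm with variable penalties}

We now allow errors in both minimizations, measured as in \cite{MN}.\\

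\textbf{Approximate algorithm:}\\

Choose $b^0,d^0\in H_2$ and tolerances $\alpha_k\geq0$. For $k\geq1$:
\begin{enumerate}
\item Choose $u^k$ with $\|Lu^k-Lu^k_{ex}\|\leq\alpha_k$, where $u^k_{ex}$ minimizes $I_1^k$.
\item Choose $d^k$ with $\|d^k-d^k_{ex}\|\leq\alpha_k$, where $d^k_{ex}$ minimizes $I_2^k$.
\item Set $b^k=\frac{\lambda_k}{\lambda_{k+1}}(b^{k-1}+Lu^k-d^k)$.
\end{enumerate}

\begin{theorem}\label{approx}
Let the penalties be as in Theorem \ref{general}. Suppose that the approximate algorithm is well defined and that $\sum\alpha_k<\infty$. Then $d^k$ and $Lu^k$ converge weakly to some $\hat d$, and $p^k=\lambda_{k+1}b^k$ converges weakly to a solution of $(D)$. Moreover
\[
\sum_{k=0}^\infty\|d^k-Lu^{k+1}\|^2<\infty,\qquad g(u^k_{ex})+f(d^k_{ex})\to v(P).
\]
Under the chain rule of Theorem \ref{general}, $L^{-1}(\hat d)$ contains a solution of $(P)$. If $L^*L$ is surjective, then $u^k$ converges weakly to a solution of $(P)$.
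\end{theorem}
{\bf Proof.} Put $d_k=d^k_{ex}$, $w_k=Lu^k_{ex}$, and
\[
p_k=p^{k-1}+\lambda_k(Lu^k-d_k),\qquad q_k=p^{k-1}+\lambda_k(w_k-d^{k-1}).
\]
Then $p_k\in\partial f(d_k)$, $-L^*q_k\in\partial g(u^k_{ex})$, and $p_k-p^k=\lambda_k(d^k-d_k)$. Furthermore
\begin{align*}
\Delta d_k-\lambda_k^{-1}(q_k-p_k)&=(d^{k-1}-d_{k-1})+(Lu^k-w_k),\\
\Delta p_k-\lambda_k(w_k-d_k)&=(p^{k-1}-p_{k-1})+\lambda_k(Lu^k-w_k).
\end{align*}
The sequences $\lambda_k$ and $\mu_k$ are bounded above and away from zero. So these defects are summable, and by (\ref{lift}) we have an orbit. The norms of $d^k-d_k$, $p^k-p_k$ and $Lu^k-w_k$ are also summable. The assertions now follow from Proposition \ref{orbit} as in the proof of Theorem \ref{general}. If $L^*L$ is surjective, that argument shows that $u^k_{ex}$ converges weakly to a solution, and $u^k-u^k_{ex}\to0$. \hfill$\Box$\\

Once errors are allowed, the threshold is exact for explicit convergent sequences of penalties.

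\begin{corollary}
Let the penalties be given by (\ref{profile}) with $\tau_k=k^s$, where $\frac23<s<1$, and consider problems with $L^*L$ surjective. If $\kappa_\Phi<\frac12$, the conclusions of Theorem \ref{approx} hold for all problems and all summable errors. If $\kappa_\Phi>\frac12$, there are a problem and summable errors for which the iterates are unbounded.
\end{corollary}
{\bf Proof.} The first assertion follows from Lemma \ref{type} and Theorem \ref{approx}, since $\epsilon_k\to0$.

For the second, take $n,\gamma,c,\mathcal C$ from Lemma \ref{growth}. For large $m$ put
\[
v=sm^{s-1},\qquad\theta=\pi nv,\qquad l=\lfloor\sqrt c\,m^{1-s/2}\rfloor.
\]
The second derivative of $x^s$ is at most $m^{s-2}$ in modulus on $[m,\infty)$. Hence the two displayed hypotheses of Lemma \ref{growth} hold for large $m$. Also $v^2l$ is of order $m^{3s/2-1}$, which tends to infinity.

As $m\to\infty$, $\tau_m$ tends to infinity with increments tending to zero, and $\cos\theta+i\lambda_m\sin\theta\to1$. We can therefore choose $m_1<m_2<\cdots$ such that, for $m=m_j$ and the corresponding $v$, $\theta=\theta_j$ and $l=l_j$,
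\[
e^{-i\pi n\tau_m}(\cos\theta+i\lambda_m\sin\theta)\in\mathcal C,\qquad e^{\gamma v^2l}\geq4^j.
\]
Start the algorithm at zero on the Hilbert sum of the problems $(P_{\theta_j})$. At step $m_j$ add $2^{-j}$ to the $j$th component of $u^{m_j}_{ex}$, and make no other errors. In that component $z_{m_j}=2^{-j}(\cos\theta_j+i\lambda_{m_j}\sin\theta_j)$. Lemma \ref{growth} gives $|z_{m_j+l_j}|\geq2^{j-2}$, so the iterates are unbounded. \hfill$\Box$

\end{document}
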